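# A Short Proof and a Correction for Utilitarian Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the accuracy and captime guarantee for Utilitarian Procrastination (UP), the main theorem of Graham, Leyton-Brown and Roughgarden (2023). As printed, the theorem is false. We give counterexamples and prove two corrected forms. If the procedure doubles each captime until its confidence interval is narrow, the printed constants hold for every utility function and every sample size. If the procedure is left unchanged, the captime bound stands, and the accuracy bound holds with the constant 4 in place of 3 under a mild condition on the utility function. The constant 4 is sharp. In both forms the captime bound must exempt the initial captime. The only outside result that either guarantee uses is Hoeffding's inequality.

## 1 Introduction

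The speed of a heuristic solver can depend heavily on its parameters, and algorithm configuration is the task of choosing them from trial runs. Long trials have to be cut off, so a configuration procedure must choose both a number of runs and a captime. Graham, Leyton-Brown and Roughgarden (2023), henceforth GLR, study this problem when the objective is the expected utility of runtime. Their procedure, UP, combines Successive Elimination (Even-Dar et al., 2006) with captime doubling in the spirit of Kleinberg et al. (2017). Their main result (Theorem 5, with Corollary 1) bounds both the suboptimality of the returned algorithm and the captimes used to find it. Its proof passes through four lemmas and an input-dependent guarantee (their Theorem 4).

Later work builds on the same analysis. Graham and Leyton-Brown (2025) adapt it to an optimistic procedure. They also write out the exact width of the confidence interval and use it to motivate another doubling test. Graham et al. (2026) replace the Hoeffding bounds by KL bounds. All three papers estimate the capped utility and the completion probability separately, with confidence radii that depend on the captime. We know of no other proof of GLR's Theorem 5, and of no earlier report that it fails.

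Our proof starts from the observation that UP's two confidence bounds and their difference are each, up to a shift, a sample mean of a monotone function of runtime. One concentration event therefore controls all three at every captime. The probabilistic ingredients are classical: a weak form of the inequality of Dvoretzky et al. (1956), which we derive by the usual Glivenko–Cantelli discretization, and Anderson's (1969) idea of integrating a confidence band. The confidence bounds themselves, and the device of reasoning about clean executions, are taken from GLR.

Because the printed theorem is false, either the procedure or the statement has to change, and we treat both options. Theorem 1 keeps the printed constants and repairs the procedure. Its proof is one lemma and two chains of inequalities, with no union bound over captimes and no intermediate input-dependent theorem. Theorem 2 keeps UP exactly as published and corrects the statement. It needs only the immediate half of the lemma, plus a short count that fills the gap in GLR's argument. Their Theorem 4 follows as a by-product.

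## 2 Setup

The utility function $u:[0,\infty)\to[0,1]$ is non-increasing, with $u(0)=1$ and $u(t)\to0$. There are $n\ge2$ algorithms, and algorithm $i$ takes time $t_{ij}$ on instance $j$. The vectors $(t_{1j},\dots,t_{nj})$ are i.i.d. A run at captime $\kappa$ reveals $\min(t_{ij},\kappa)$. For a function $g$ of runtime, write
$$E_i\,g=\mathbb E\,g(t_{i1}),\qquad \widehat E_{im}\,g=\frac1m\sum_{j=1}^m g(t_{ij}).$$
Let $U_i=E_i\,u$ and $\Delta_i=\max_{i'}U_{i'}-U_i$. Algorithm $i$ is *$\epsilon$-optimal* if $\Delta_i\le\epsilon$.

UP counts a run as complete when $t_{ij}<\kappa$, so we put $F_i(\kappa)=\Pr(t_{i1}<\kappa)$. Define
$$c_i(\kappa)=u(\kappa)\big(1-F_i(\kappa)\big),\qquad K_i(x)=\inf\{\kappa: c_i(\kappa)<x\},\qquad \epsilon_m=3\sqrt{\frac{\ln(11nm^4/\delta)}{2m}},$$
where $\delta\in(0,1)$. All three are non-increasing, in $\kappa$, $x$ and $m$ respectively. Using the right-continuous CDF for $F_i$ would give the same $K_i$.

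Given a captime $\kappa$, write $v=u(\kappa)$. A timeout can be scored pessimistically or optimistically:
$$g^-_\kappa(t)=u(t)\,\mathbf 1[t<\kappa],\qquad g^+_\kappa(t)=u(\min(t,\kappa)).$$
Then $g_\kappa^-\le u\le g_\kappa^+$, and the difference $h_\kappa=g^+_\kappa-g^-_\kappa=v\,\mathbf 1[t\ge\kappa]$ has mean $c_i(\kappa)$. For a radius $\alpha>0$, GLR's confidence bounds and their width $W_i=UCB_i-LCB_i$ can be written as
$$LCB_i=\widehat E_{im}\,g^-_\kappa-\alpha,\qquad UCB_i=\widehat E_{im}\,g^+_\kappa+(1-v)\alpha,\qquad W_i=\widehat E_{im}\,h_\kappa+(2-v)\alpha. \tag{1}$$

**Definition 1 (clean).** These bounds are *clean* if
$$LCB_i<E_i\,g_\kappa^-\le U_i\le E_i\,g_\kappa^+\le UCB_i\qquad\text{and}\qquad W_i\le 2\alpha+c_i(\kappa). \tag{2}$$
An execution is clean if all the bounds it computes are clean.

**Lemma 1.** *Fix $i$, $m$ and $\alpha>0$.*

*(a) For a fixed $\kappa$, the bounds fail to be clean with probability at most $3e^{-2m\alpha^2}$.*

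*(b) The probability that they fail to be clean for some $\kappa$ is at most $2me^{-2m\alpha^2}$.*

*Proof.* By (1), the three random inequalities in (2) all have the form
$$\widehat E_{im}\,g\le E_i\,g+r\alpha, \tag{3}$$
with $(g,r)$ equal to $(g^-_\kappa,1)$, $(-g^+_\kappa,1-v)$ and $(h_\kappa,v)$, the first being strict. In each case $g$ is monotone and takes values in an interval of length $r$. The case $r=0$ is trivial. For $r>0$, Hoeffding's (1963) inequality states that any fixed $g$ with values in such an interval satisfies $\Pr(\widehat E_{im}g\ge E_ig+r\alpha)\le e^{-2m\alpha^2}$. This proves (a).

For (b), call a set of runtimes a *ray* if its indicator is monotone. For each of the two directions and each integer $k\in[m\alpha,m]$, take the union of all rays in that direction that have probability at most $k/m-\alpha$. These rays are nested, so their union obeys the same bound. By Hoeffding's inequality, it contains $k$ or more of the $m$ samples with probability at most $e^{-2m\alpha^2}$. Outside these at most $2m$ events, every ray $R$ satisfies $\widehat E_{im}\mathbf 1_R<E_i\mathbf 1_R+\alpha$. Take $R=\{g>y\}$ and integrate over $y$ in the interval of length $r$. This gives (3), strictly when $r>0$, for all monotone $g$ at once. ∎

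Part (b) lets a procedure choose its captimes from the data in any way it likes.

## 3 Configuration Procedures

We first show what goes wrong with the printed guarantee (Section 3.1). We then prove it for a repaired procedure, UP⁺ (Section 3.2), and return to UP itself (Section 3.3). Algorithm 1 displays both procedures. UP uses the radius
$$\alpha(m,\kappa)=\sqrt{\frac{\ln(11nm^2\ell^2/\delta)}{2m}},\qquad \ell=1+\log_2\kappa .$$
It doubles each captime at most once per round, so $1\le\ell\le m$ in round $m$. Hence
$$\frac{\epsilon_m}{3\sqrt2}\le\alpha(m,\kappa)\le\frac{\epsilon_m}{3}. \tag{4}$$

> **Algorithm 1: Utilitarian Procrastination, published (UP) and repaired (UP⁺).**
>
> Start with $I=\{1,\dots,n\}$ and all $\kappa_i=1$. In round $m=1,2,\dots$:
>
> 1. Run each $i\in I$ on instances $1,\dots,m$ at captime $\kappa_i$. Compute (1) with radius $\alpha_i=\alpha(m,\kappa_i)$ for UP, or $\alpha_i=\epsilon_m/3$ for UP⁺.
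> 2. *(UP⁺ only.)* For each $i\in I$, **while** $W_i>3\alpha_i$, double $\kappa_i$ and redo step 1 for $i$.
> 3. Choose $i^*\in I$ maximizing $LCB_i$. Remove from $I$ every $i$ with $UCB_i<LCB_{i^*}$.
> 4. *(UP only.)* For each $i\in I$, **if** $\widehat E_{im}h_{\kappa_i}\ge2\alpha_i$, double $\kappa_i$.
> 5. Return $i^*$ if $|I|=1$ or the user interrupts.

Runs whose outcome is already known are not repeated. The loop in step 2 terminates because $W_i\le2\alpha_i+u(\kappa_i)$ and $u(t)\to0$. We write $\kappa_i^*$ for the largest captime at which $i$ has been run so far, and $o$ for any optimal algorithm.

### 3.1 Limits of the Printed Guarantee

GLR's Theorem 5 asserts that for every $m$, with probability at least $1-\delta$, round $m$ of UP ends with
$$\Delta_{i^*}\le\epsilon_m\qquad\text{and}\qquad \kappa_i^*\le 2K_i\Big(\frac{\epsilon_m}{3\sqrt2}\Big)\ \text{ for all } i.$$

The captime bound has a harmless exception. If every run takes time $1/4$, its right side is at most $1/2$, although UP starts at captime 1. We therefore always take the maximum of this bound with 1.

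The accuracy bound fails for two substantive reasons. First, GLR's proof assumes that round $m$ does not trigger a doubling for the optimal algorithm. But one doubling per round may be too slow to reach that state.

**Example 1.** Take $n=2$, $\delta=0.1$ and any $m\ge1000$, so that $\epsilon_m<0.39$. Let $u(2^m)=1$ and $u(2^{m+1})=0$. Algorithm 1 always takes time $2^m$. Algorithm 2 takes time $0$ or $2^{m+1}$ with equal probability, so $\Delta_2=1/2$.

In the first $m$ rounds all runs have captime below $2^m$. Both upper bounds therefore equal 1, and nothing is eliminated. In round $m$ we have $LCB_1<0$. By (4), $LCB_2>0$ whenever at least a quarter of algorithm 2's runs complete. So UP selects algorithm 2 with probability at least $1-e^{-m/8}$.

Second, GLR's proof derives inequalities that give $c_o(\kappa)\le(2+v)\alpha$, and then uses the same bound for $2\alpha+c_o(\kappa)$. The constant 3 in $\epsilon_m$ comes from this step, and no other argument can recover it in general.

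**Lemma 2.** *For every $C<4/3$ there are a utility function with $u(2)=0$ and an input with $n=2$ that have the following property. For every sufficiently large $m$ there is a $\delta$ such that, with probability greater than $\delta$, UP reaches round $m$ and selects an $i^*$ with $\Delta_{i^*}>C\epsilon_m$.*

The proof is in Appendix A. None of the guarantees below depends on it.

### 3.2 Repaired Utilitarian Procrastination

UP⁺ attains the printed accuracy with no additional hypothesis. Its captime bound is slightly stronger than the printed one, and both hold in all rounds simultaneously.

**Theorem 1.** *With probability at least $1-\delta$, UP⁺ never eliminates an optimal algorithm, and every round $m$ ends with*
$$\Delta_{i^*}\le\epsilon_m\qquad\text{and}\qquad\kappa_i^*\le\max\{1,\,2K_i(\epsilon_m/3)\}\ \text{ for all } i.$$

*Proof.* By Lemma 1(b), the execution is clean except with probability at most
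$$\sum_{m\ge1} n\cdot2m\cdot\frac{\delta}{11nm^4}<\delta.$$
Suppose it is clean. If $o\in I$ when step 3 begins, then
$$LCB_o\le LCB_{i^*}<U_{i^*}\le U_o\le UCB_o. \tag{5}$$
So $o$ is never eliminated, and $\Delta_{i^*}\le W_o$. Step 2 ensures $W_o\le\epsilon_m$.

If the captime of $i$ is doubled from $\kappa$ in a round $s\le m$, then at that moment
$$3\alpha_i\le W_i\le2\alpha_i+c_i(\kappa). \tag{6}$$
Hence $c_i(\kappa)\ge\alpha_i=\epsilon_s/3\ge\epsilon_m/3$. Since $c_i$ is non-increasing, the new captime $2\kappa$ is at most $2K_i(\epsilon_m/3)$. ∎

Both conclusions come from the width of the interval. A narrow interval certifies accuracy, and a wide one certifies that the captime is too small. GLR's corollary now follows as it does in their paper.

**Corollary 1.** *Let $\epsilon\in(0,1)$, and interrupt UP⁺ in the first round with $\epsilon_m\le\epsilon$. It uses $O\big(\epsilon^{-2}\log\frac{n}{\epsilon\delta}\big)$ instances per algorithm. With probability at least $1-\delta$ its output is $\epsilon$-optimal, and it runs each algorithm $i$ for total time at most $\max\{2,\,4K_i(\epsilon/(3\sqrt2))\}$ on any one instance.*

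*Proof.* The number of instances comes from solving $\epsilon_m\le\epsilon$. Since $\epsilon_1>1$, we have $m\ge2$ and $\epsilon_m\ge\epsilon_{m-1}/\sqrt2>\epsilon/\sqrt2$. The time spent on one instance is at most $1+2+4+\dots+\kappa_i^*<2\kappa_i^*$. Now apply Theorem 1. ∎

This sample count is worst-case optimal up to a logarithmic factor. Mannor and Tsitsiklis (2004, Theorem 1) show that, for sufficiently small $\epsilon$ and $\delta$, any procedure that finds an $\epsilon$-optimal arm among $n$ Bernoulli arms with probability $1-\delta$ needs $\Omega(n\epsilon^{-2}\log(1/\delta))$ expected samples on some input. Such arms can be encoded by runtimes in $\{0,T\}$ with $u(T)\le1/2$, which changes the gaps by a factor of at most 2.

### 3.3 Utilitarian Procrastination as Published

Chains (5) and (6) apply to UP as well. What remains is to bound the width without the help of step 2.

**Theorem 2.** *With probability at least $1-\delta$ an execution of UP is clean, and then the following hold in every round $m$.*

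*(a) For all $i$, $\kappa_i^*\le\max\{1,\,2K_i(\epsilon_m/(3\sqrt2))\}$.*

*(b) $\Delta_{i^*}\le\max\big\{\tfrac43\epsilon_m,\ \tfrac23\epsilon_m+u(2^{\sqrt m-1})\big\}$.*

*(c) If $u(t)=O(t^{-p})$ for some $p>0$, then $\Delta_{i^*}\le\epsilon_m$ once $m$ exceeds a threshold depending only on $u$, $n$ and $\delta$.*

*Proof.* By Lemma 1(a), the execution is clean except with probability at most
$$\sum_{m,\ell\ge1}\frac{3\delta}{11m^2\ell^2}<\frac34\delta.$$
Suppose it is clean. By (5), $o$ survives and $\Delta_{i^*}\le W_o$.

(a) When step 4 doubles a captime $\kappa$ in round $s\le m$, (1) gives $W_i\ge3\alpha_i$. So (6) and (4) give $c_i(\kappa)\ge\epsilon_s/(3\sqrt2)\ge\epsilon_m/(3\sqrt2)$, and we conclude as before.

(b) Consider any algorithm $i$ run in round $m$, with captime $\kappa$, radius $\alpha$ and $v=u(\kappa)$. By (4) it suffices to show that
$$W_i\le\max\big\{4\alpha,\ 2\alpha+u(2^{\sqrt m-1})\big\}. \tag{7}$$
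Let $s\le m$ be the last round in which $i$ did not meet the doubling condition, with $s=0$ if there is none. If $m-s\ge\sqrt m$, then $\kappa\ge2^{\sqrt m-1}$, and (7) follows from $W_i\le2\alpha+v$.

Otherwise $s\ge1$. Let $\kappa'\le\kappa$ be the captime of round $s$. We have $h_\kappa\le h_{\kappa'}$ pointwise. Also, $m\,\alpha(m,\kappa)$ is at least $\sqrt m$ and increases in both arguments. Splitting off the first $s$ instances gives
$$m\,\widehat E_{im}h_\kappa\le 2s\,\alpha(s,\kappa')+v\sqrt m\le(2+v)\,m\alpha .$$
By (1), $W_i\le4\alpha$.

(c) Since $c_i\le u$, part (a) bounds all captimes by a polynomial in $m$ that does not depend on the runtime distributions. So $\ell=O(\log m)$, and uniformly over inputs $4\alpha/\epsilon_m\to4/(3\sqrt2)<1$. Also $u(2^{\sqrt m-1})/\epsilon_m\to0$. Now apply (7). ∎

Part (b) gives accuracy $\frac43\epsilon_m$ whenever $u(2^{\sqrt m-1})\le\frac23\epsilon_m$. Example 1 shows that some condition on $u$ is needed, and Lemma 2 shows that $\frac43$ is the best factor valid for all $m$ and $\delta$. Both utility functions in GLR's experiments satisfy $u(t)\le30/t$, so they meet the condition for $m\ge100$. For smaller $m$ the bound $\frac43\epsilon_m$ exceeds 1 and holds trivially.

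The same inequalities give GLR's Theorem 4. Write $w_i=2\alpha(m,\kappa_i)+c_i(\kappa_i)$, where $\kappa_i$ is the captime used in round $m$.

**Corollary 2.** *In every round of a clean execution of UP, $\Delta_{i^*}\le w_o$, and every remaining $i$ with $w_i+w_o\le\Delta_i$ is eliminated. Eventually only optimal algorithms remain. If the optimum is unique, UP halts and returns it.*

*Proof.* By (2), $W_i\le w_i$, so (5) gives the first claim. If $W_i+W_o\le\Delta_i$, then
$$UCB_i<U_i+W_i\le U_o-W_o\le LCB_o\le LCB_{i^*},$$
and $i$ is eliminated. By (4) and (7) the widths tend to 0, so no suboptimal algorithm survives forever. ∎

**Remark.** The common radius in UP⁺ is a convenience, and only the doubling step has to change. Suppose UP⁺ keeps UP's radius, with $\ell$ replaced by $\min(\ell,m)$, so that (4) still holds. Apply Lemma 1(a) for $\ell\le m$ and Lemma 1(b) for all larger captimes. The failure probabilities in the proofs of Theorems 1 and 2 add up to $\big(2\zeta(3)+3\zeta(2)^2\big)\delta/11<\delta$. Then (4)–(6) give accuracy $\epsilon_m$ and captimes at most $\max\{1,2K_i(\epsilon_m/(3\sqrt2))\}$, with exactly the printed constants.

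## 4 Conclusion

The guarantee that GLR intended follows from one concentration lemma and chains (5) and (6), provided captimes are doubled until each interval has width at most three radii. For the published doubling rule, the same chains give the printed captime bound, apart from the initial captime. That rule's accuracy constant is 4 under a mild condition on the utility function, and the printed constant 3 becomes valid at large sample sizes when utility decays polynomially. We have not compared the two rules empirically.

## A Deferred Proofs

**Lemma 2.** *For every $C<4/3$ there are a utility function with $u(2)=0$ and an input with $n=2$ that have the following property. For every sufficiently large $m$ there is a $\delta$ such that, with probability greater than $\delta$, UP reaches round $m$ and selects an $i^*$ with $\Delta_{i^*}>C\epsilon_m$.*

*Proof.* We use a change of measure, as is standard for bandit lower bounds (e.g., Mannor and Tsitsiklis, 2004). Choose $v\in(0,1/5]$ with $4(1-v)^2>3C$, and set
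$$a=v^2,\qquad b=(1-v)a,\qquad q=\frac{2b}{v(1/2-b)}\in(0,1).$$
Let $u$ equal $v$ on $[1/2,3/2]$ and $0$ on $[2,\infty)$. For a parameter $p$, let
$$(t_{1j},t_{2j})=\begin{cases}(0,\,1/2)&\text{with probability }p,\\ (3/2,\,0)&\text{with probability }(1-p)q,\\ (1/2,\,0)&\text{with probability }(1-p)(1-q).\end{cases}$$
Then $U_1-U_2=(1-v)(2p-1)$, $c_1(1)=vq(1-p)$ and $c_2(1)=0$. Write $P$ for the input with $p=1/2+2b$, and $Q$ for the input with $p=1/2+b$.

Let $m\to\infty$ with $\delta=22m^2e^{-2ma^2}$. Then $\delta\to0$, $\alpha(m,1)=a$ and $\epsilon_m\to3a$. Since $\alpha(s,1)$ decreases in $s$, it is at least $a$ for all $s\le m$. Let $A$ be the event that UP reaches round $m$ and finds $LCB_2>LCB_1$ there. This event depends only on the first $m$ instances.

*Under $Q$, the event $A$ is almost certain.* Here algorithm 1 is optimal, $c_1(1)=2b$, and
$$E_1\,g_1^-=U_1-2b=U_2-2bv,\qquad E_2\,g_1^-=U_2 .$$
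By Theorem 2 the execution is clean with probability at least $1-\delta$. In that case, in any round $s\le m$ played at captime 1, both algorithms satisfy
$$\widehat E_{is}h_1\le2b+v\,\alpha(s,1)\le(2-v)\,\alpha(s,1)<2\alpha(s,1).$$
So both captimes stay at 1. Algorithm 1 survives because it is optimal. Algorithm 2 survives because $LCB_1<E_1g_1^-<U_2\le UCB_2$. In round $m$ the two radii agree, so
$$LCB_2-LCB_1=\widehat E_{2m}\,g_1^--\widehat E_{1m}\,g_1^-.$$
The right side converges in probability to $2bv>0$. Hence $Q(A)\to1$.

*Under $P$, the event $A$ has probability greater than $\delta$.* The relative entropy of one instance under $Q$ with respect to $P$ is
$$D=\int_{1/2+b}^{1/2+2b}\frac{x-1/2-b}{x(1-x)}\,dx\le\frac{2b^2}{1-16b^2}<2a^2,$$
where the last step uses $16b^2\le16v^4<v$. Fix $D'\in(D,2a^2)$. By the law of large numbers, the likelihood ratio $dQ/dP$ of the first $m$ instances is at most $e^{mD'}$ with $Q$-probability tending to 1. So for large $m$,
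$$P(A)\ge\tfrac12e^{-mD'}>\delta .$$
On $A$, UP selects algorithm 2. Under $P$ its gap is $4b(1-v)=4(1-v)^2a>3Ca$, which exceeds $C\epsilon_m$ for large $m$. ∎
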